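# Three Tasks Suffice: Sharp Guarantees for LoRA Meta-Learning in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA-based meta-learning (LoRA-ML) trains shared base weights together with one low-rank adapter per task, so that the base is cheap to fine-tune later. Its known guarantees concern one linear layer, symmetric adapters and unlimited retraining data. We analyze it for LLaMA-style softmax transformers of any depth, with general rank-$k$ adapters on every weight matrix. Let $P$ and $p$ count the degrees of freedom of the base and of an adapter. For generic weights and continuous inputs, three tasks determine the base up to symmetry, and two do not. With $T\ge3$ tasks and $m$ noiseless examples per task, there is a sharp threshold. If $T(m-p)>P$, every minimizer of LoRA-ML learns a new task exactly from $p+1$ examples. If $T(m-p)<P$, no method finds a base that fits the new task at rank $k$. Under noise, LoRA-ML attains the optimal asymptotic error $\sigma^2p/n$ from $n$ fine-tuning examples. After standard retraining on many nearby tasks, no fine-tuning method improves much on $\sigma^2P/n$.

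## 1 Introduction

Foundation models are often specialized in two stages. A model is first *retrained* on a collection of related tasks. It is then *fine-tuned* on a new task with few examples, most commonly by low-rank adaptation (LoRA) [Hu+22]. Standard retraining fits one model to the pooled tasks. Meta-learning methods instead anticipate the second stage by giving each retraining task its own adapter, and they perform better in experiments [HSP22, GMM23].

Block, Srinivasan, Collins, Mokhtari and Shakkottai [Blo+24] gave a theoretical explanation. Their tasks are linear maps $A^*+U_tU_t^\top$, and their retraining losses are known exactly. They show that three tasks let LoRA-ML recover $A^*$, whereas standard retraining inflates the rank needed for fine-tuning. They leave general adapters and transformers as open directions.

Two obstacles arise in a transformer. First, a task determines its weights only up to a large symmetry group, and the learner may use a different symmetry for each task. Some symmetries, such as swapping two neurons, change each matrix by rank at most one, so they look like adapters. Second, when data are limited, no single task determines its weights at all.

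**Contributions.** We overcome both obstacles for transformers of any depth with multi-head causal softmax attention, rotary positions, RMS normalization, residual connections and SwiGLU layers.

- **Standard retraining fails.** Even with unlimited data and small adapters, it raises the necessary fine-tuning rank to at least $\min\{d,k(T+1)\}$, where $d$ is the width. Once $k(T+1)\ge d$, every fine-tuning method needs $P-d$ examples to learn the new task exactly (Theorem 3.2).
- **Three tasks suffice.** For $T\ge3$, every global minimizer of LoRA-ML recovers the base up to symmetry (Theorem 3.3). Such a base can be computed in polynomial time from any three models that solve three of the tasks separately (Theorem 3.5).
- **The sample threshold is sharp.** LoRA-ML succeeds almost surely if $T(m-p)>P$, and every method fails almost surely if $T(m-p)<P$ (Theorem 3.6). With enough tasks, $p+1$ examples per task suffice.
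- **The gain survives noise.** Recovery is stable all the way down to the threshold, and we find the exact limiting law of the error on the new task (Theorem 3.7).

To our knowledge these are the first recovery guarantees for LoRA-ML in a nonlinear model. They concern generic weights, inputs with a density and a known rank $k$. We do not claim that gradient descent finds the minimizers. All proofs are in Appendix A.

### 1.1 Related Work

Meta-learning theory mostly studies a shared representation with task-specific heads. Its guarantees need a number of tasks that grows with the complexity of the representation class [Bax00] or with the representation dimension [Du+21]. The three-task phenomenon for low-rank adapters is due to [Blo+24], and our Lemma A.6 adapts their subspace argument to asymmetric adapters. Recent work studies collaborative LoRA fine-tuning [Mag+26] and the sample complexity of LoRA with a given base [Aru26]. Horwitz, Kahana and Hoshen [HKH24] empirically recover base weights from several LoRA checkpoints written in common coordinates. Theorem 3.5 does so provably from three checkpoints in unrelated coordinates.

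Identifiability of a single network goes back to [Sus92, Fef94]. It was studied for attention in [HMK25], and Konda [Kon26] established it for LLaMA-style decoders. Our Proposition 3.1 is a statement of this kind, and we do not count it as a contribution. We prove it because we need a version with a scalar readout and a possibly degenerate competing network. The proof uses complex poles, as in [Fef94], and a large-input expansion that also appears in parameter extraction [PR26]. Our counting lemma follows Sontag [Son02]; see [Sar+26] for related results on single attention networks.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The column space, row space and pseudoinverse of $Z$ are $\operatorname{col}Z$, $\operatorname{row}Z$ and $Z^+$. The product $x\cdot y=x^\top y$ is bilinear, also for complex vectors.

## 2 Retraining and Fine-Tuning Schemes

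### 2.1 The Transformer and Its Adapters

An input is a sequence $X=(x_1,\dots,x_\ell)$ in $\mathbb R^d$. Fix $\varepsilon>0$ and let $N(x)=x/\sqrt{\|x\|^2+\varepsilon}$. Let the rotary matrix $R\in\mathbb R^{s\times s}$ be block diagonal, with $s/2$ planar rotations through distinct angles in $(0,\pi)$. There are two kinds of *units*, both of which read $u_i=N(x_i)$.

- A *head* $(Q,K,V,O)\in(\mathbb R^{s\times d})^4$ outputs at position $i$
$$\sum_{j\le i}\operatorname{softmax}_j\big(u_i^\top Q^\top R^{\,i-j}Ku_j\big)\,O^\top Vu_j .$$
- A *neuron* $(w,v,a)\in(\mathbb R^d)^3$ outputs $(v\cdot u_i)\,\varphi(w\cdot u_i)\,a$, where $\varphi(z)=z/(1+e^{-z})$.

A *sublayer* adds the outputs of its units to each $x_i$. The network has $L$ layers. Each consists of a sublayer of $H=d/s$ heads followed by a sublayer of $M$ neurons. The prediction $f_W(X)$ is $c\cdot N(x_\ell)$, evaluated after the last layer. This is the LLaMA block [Tou+23], with normalization gains absorbed into the adjacent weights.

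Stacking the units as rows gives seven matrices per layer. The query, key, value and output matrices are $d\times d$. The gate, up and down matrices, with rows $w$, $v$ and $a$, are $M\times d$. Together with $c$ they form $W\in\mathbb R^D$, where $D=d+L(4d^2+3Md)$.

Let $\mathcal A_r\subset\mathbb R^D$ be the set of *adapters* whose $7L$ matrices all have rank at most $r$ and whose readout is zero. For $r\le d$ its dimension is
$$p(r)=Lr(11d+3M-7r).$$

**Symmetries.** The function $f_W$ is unchanged by the operations
$$(Q,K,V,O)\mapsto(CQ,\,C^{-\top}K,\,GV,\,G^{-\top}O),\qquad (w,v,a)\mapsto(w,\lambda v,a/\lambda).$$
Here $G$ is invertible, $\lambda\neq0$, and $C$ is invertible and commutes with $R$. Equivalently, $C$ multiplies each coordinate pair by a nonzero complex number. These operations form a group $\mathcal G_0$ of dimension $\gamma=L(ds+d+M)$. Adding the permutations of units within sublayers gives a group $\mathcal G$. It acts on each matrix by an invertible left multiplication, so it preserves every $\mathcal A_r$. Our two parameter counts are
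$$P=D-\gamma,\qquad p=p(k).$$
For the dimensions of LLaMA-7B and $k=8$, they are $P\approx6.5\cdot10^9$ and $p\approx2.0\cdot10^7$.

Let $\mathcal S$ be the $P$-dimensional affine space in which every $V$ begins with the block $I_s$, every $Q$ begins with the column $(1,0,\dots,1,0)^\top$, and every $v$ begins with $1$. Almost every $W$ has a unique $\mathcal G_0$-translate $\nu(W)\in\mathcal S$, its *normal form*. Two points of $\mathcal S$ lie in the same $\mathcal G$-orbit exactly when they differ by a permutation.

### 2.2 Standard Retraining and LoRA-Based Meta-Learning

The retraining tasks $1,\dots,T$ have $m$ examples each. The new task, indexed by $0$, has $n$ examples. Let $\mathcal L_t$ be the squared loss on task $t$. The three optimization problems are
$$\text{standard retraining:}\quad\min_W\ \sum_{t=1}^T\mathcal L_t(W),\tag{1}$$
$$\text{LoRA-ML:}\quad\min_{W,\ \Delta_1,\dots,\Delta_T\in\mathcal A_k}\ \sum_{t=1}^T\mathcal L_t(W+\Delta_t),\tag{2}$$
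$$\text{fine-tuning from }\hat W:\quad\min_{\Delta\in\mathcal A_k}\ \mathcal L_0(\hat W+\Delta).\tag{3}$$
Our lower bounds apply to all methods. A *retraining rule* is any Borel map from the retraining examples to weights. A *fine-tuning rule* is any Borel map from $\hat W$ and the new examples to weights. It need not use adapters.

## 3 Main Results

Assume throughout that
$$H\ge3,\qquad 2\le 2k<s,\qquad M\ge d,\qquad \ell\ge3 .$$
Task $t$ has weights $\theta_t=W^*+\Delta_t^*$ with $\Delta^*_t\in\mathcal A_k$, and we write $f_t=f_{\theta_t}$. Its labels are $y=f_t(X)+\sigma\zeta$ with $\zeta\sim\mathcal N(0,1)$. Inputs are drawn from a compactly supported law $\mu$ with a density. All inputs and noises are independent of each other and of the weights. The *population* loss is $\|f_W-f_t\|_\mu^2$.

We call $(W^*,\Delta_0^*,\dots,\Delta_T^*)$ the *instance*. We assume only that $W^*$ and the rank-$k$ factors of the adapters have a joint density. Applying one element of $\mathcal G_0$ to the whole instance puts $W^*$ in $\mathcal S$ and leaves the data unchanged. We call the result the *normalized* instance.

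When zero loss is not attainable, we use the *bounded* versions of (1)–(3). These require $W\in\mathcal S$, $\|W\|\le\rho$ and $\|\Delta_t\|\le\rho$. Here $\rho$ is any constant for which the normalized instance satisfies the inequalities strictly.

A base $\hat W$ is *$r$-adaptable* if $f_{\hat W+\Delta}=f_0$ for some $\Delta\in\mathcal A_r$. The goal of retraining is a $k$-adaptable base. We will use the following fact about a single network.

**Proposition 3.1** (cf. [Kon26]). *For all $\theta$ in an open set of full measure, and all $\theta'\in\mathbb R^D$, the equality $f_{\theta'}=f_\theta$ implies $\theta'\in\mathcal G\theta$.*

### 3.1 Negative Results for Standard Retraining

We give standard retraining unlimited data and nearly identical tasks. Multiply all adapters by $\eta>0$, and let $\hat W_{\rm SR}$ be the lexicographically first minimizer of the bounded population problem (1). Put
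$$r_T=\min\{d,k(T+1)\},\qquad P_T=p(r_T)-\gamma .$$

**Theorem 3.2.** *For almost every instance and all sufficiently small $\eta$, the following hold.*

1. *$\hat W_{\rm SR}$ is not $r$-adaptable for any $r<r_T$.*
2. *If $\sigma=0$ and $n<P_T$, every fine-tuning rule fails to recover $f_0$ at almost every instance in a neighborhood of the scaled instance.*
3. *If $\sigma>0$, every fine-tuning rule has worst-case error $\mathbb E\|\hat f-f_0\|_\mu^2\ge(1-o(1))\,\sigma^2P_T/n$ on each such neighborhood, as $n\to\infty$.*

Once $k(T+1)\ge d$, we have $P_T=P-d$. By comparison, $P+1$ noiseless examples determine $f_0$ with no retraining at all (Appendix A.5). For exact recovery, standard retraining therefore saves at most $d+1$ examples.

### 3.2 Results for LoRA Meta-Learning

#### 3.2.1 Global Minima

**Theorem 3.3.** *Let $T\ge3$. Almost surely, the global minimizers of the population problem (2) are exactly the points $(gW^*,g\Delta_1^*,\dots,g\Delta_T^*)$ with $g\in\mathcal G$. In particular, each has a $k$-adaptable base.*

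One symmetry thus serves all the tasks. The number three does not depend on depth, width or rank, and it cannot be lowered.

**Proposition 3.4.** *Let $T=2$. Almost surely, every global minimizer of the population problem (2) has a $3k$-adaptable base, and some global minimizer has a base that is not $(3k-1)$-adaptable.*

#### 3.2.2 An Algorithm for Recovering the Base

Coupling the tasks can create spurious local minima even in the linear model, according to numerical evidence in [Blo+24]. Nevertheless, the coupled population problem reduces efficiently to three single-task problems.

**Theorem 3.5.** *There is an algorithm using $L\cdot\operatorname{poly}(d,M)$ exact arithmetic operations with the following property. Almost surely, given any weights $\theta_1',\theta_2',\theta_3'$ that compute $f_1,f_2,f_3$, it returns a point of $\mathcal GW^*$.*

#### 3.2.3 The Sample Threshold

**Theorem 3.6.** *Let $T\ge3$ and $\sigma=0$.*

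1. *If $T(m-p)>P$, then almost surely the empirical and population versions of (2) have the same global minimizers. If also $n>p$, then from each resulting base, every global minimizer of the empirical problem (3) computes $f_0$ exactly.*
2. *If $T(m-p)<P$, then the output of any retraining rule is almost surely not $k$-adaptable.*
3. *If $n<p$, then any fine-tuning rule almost surely fails to recover $f_0$, even from $\hat W=W^*$.*

Each task spends $p$ examples on its own adapter and contributes the remaining $m-p$ to the base. Three tasks with $p+\lfloor P/3\rfloor+1$ examples each are enough. So are $P+1$ tasks with $p+1$ examples each. In both cases every task has fewer than $P$ examples.

#### 3.2.4 Noisy Labels

Normalize the instance. Let $J_t:\mathbb R^P\to L^2(\mu)$ be the derivative of $f_t$ with respect to the base in $\mathcal S$. Let $\mathcal P_t$ be the orthogonal projection onto the span of its derivatives with respect to the adapter. Then
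$$\mathcal I_t=J_t^\top(I-\mathcal P_t)J_t$$
measures the information that task $t$ carries about the base.

**Theorem 3.7.** *Let $T\ge3$, and obtain $\hat f$ by solving the bounded empirical problems (2) and (3).*

1. *Suppose $T(m-p)>P$ and $n>p$. For almost every instance and choice of inputs, there is a constant $C$ such that $\|\hat f-f_0\|_\mu\le C\|e\|$ for every vector $e\in\mathbb R^{Tm+n}$ of label errors.*
2. *Suppose $\sigma>0$ and $m,n\to\infty$ with $n/m\to\kappa\in[0,\infty)$. For almost every instance, $\sum_{t=1}^T\mathcal I_t$ is invertible and*
$$\frac n{\sigma^2}\|\hat f-f_0\|_\mu^2\ \xrightarrow{\ d\ }\ \chi^2_p+\kappa\,z^\top\mathcal I_0z,\qquad z\sim\mathcal N\Big(0,\big(\textstyle\sum_{t=1}^T\mathcal I_t\big)^{-1}\Big),$$
*where the two terms are independent.*

Suppose that the adapters are bounded and i.i.d. given $W^*$. By the law of large numbers, $T\,\mathbb E_z[z^\top\mathcal I_0z]$ tends to $\operatorname{tr}(\mathcal I_0(\mathbb E\mathcal I_1)^{-1})$ as $T\to\infty$. The mean of this limit over the new task is exactly $P$. In this iterated limit, the error is therefore
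$$\sigma^2\Big(\frac pn+\frac P{Tm}\Big).$$
The first term is optimal even if $W^*$ is known, by Lemma A.4. Standard retraining gives at best $\sigma^2(P-d)/n$ in the setting of Theorem 3.2.

Finally, $p+1$ examples per task remain sufficient at any fixed noise level, with a different estimator.

**Proposition 3.8.** *Let $m\ge p+1$ and let $\sigma$ be known. Suppose that, given $W^*$, the normalized adapters are i.i.d. with norm below $\rho$. Then some estimator converges almost surely to $\nu(W^*)$, up to permutations, as $T\to\infty$.*

## 4 Conclusion

The advantage of LoRA-ML over standard retraining holds for deep transformers with general adapters. Three tasks identify the base, and the data requirement is exactly the parameter count $P+Tp$, apart from the case of equality. It remains to bound the stability constant polynomially in natural regimes, to treat discrete tokens, and to find efficient algorithms near the threshold.

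## Appendix A: Proofs

The function $f_W(X)$ is jointly analytic. A nonzero analytic function on a connected manifold vanishes only on a null set. Hence networks that agree $\mu$-almost everywhere agree everywhere.

The set $\mathcal A_k$ is a finite union of analytic manifolds of dimension at most $p$. We regard the true adapters as points of the top one, $\mathcal A_k^\circ$, on which all ranks equal $k$. The group action identifies $\mathcal G_0\times\mathcal S\times(\mathcal A_k^\circ)^{T+1}$ diffeomorphically with an open set of instances of full measure. So a $\mathcal G_0$-invariant property holds for almost every instance exactly when it holds for almost every normalized instance.

### A.1 General Lemmas

**Lemma A.1.** *Let $\Theta$ be a finite union of analytic manifolds of dimension less than $J$, and let $h_1(z,X),\dots,h_J(z,X)$ be analytic on $\Theta\times\mathbb R^{d\ell}$. For almost every $(X_1,\dots,X_J)$, no $z\in\Theta$ satisfies both $h_j(z,\cdot)\not\equiv0$ and $h_j(z,X_j)=0$ for all $j$.*

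*Proof.* At such a point, $h_j(z,\cdot)$ vanishes to finite positive order at $X_j$. So some partial derivative $\partial_X^{\alpha_j}h_j$ vanishes there and has nonzero gradient in $X_j$. For fixed $(\alpha_1,\dots,\alpha_J)$, these conditions cut out a manifold of codimension $J$ in the variables $(z,X_1,\dots,X_J)$. Its dimension is below $Jd\ell$, so its projection to the inputs is null. There are countably many choices of multi-indices. ∎

**Lemma A.2.** *Let $a$ and $b$ be analytic maps on a manifold, with $a$ taking values in $\mathbb R^J$. If the derivative of $(a,b)$ has rank greater than $J$ almost everywhere, then $\{b=\psi\circ a\}$ is null for every Borel map $\psi$.*

*Proof.* Near almost every point, $a$ has constant rank, and some tangent vector at that point is killed by $\mathrm da$ but not by $\mathrm db$. The constant rank theorem gives local coordinates in which $a$ ignores the first coordinate and some component of $b$ is strictly monotone in it. Each line in that direction meets the set at most once. Apply Fubini's theorem. ∎

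**Lemma A.3.** *Consider a family of analytic functions on a manifold. If their common level set through almost every point is finite, then their differentials span the cotangent space almost everywhere.*

*Proof.* On each component, the span has its maximal dimension $j$ on an open set of full measure. Near a point of this set, choose $j$ functions with independent differentials. All the other functions are locally constant on their common level sets. If $j$ were less than the dimension of the manifold, these level sets would be infinite. ∎

**Lemma A.4.** *Let $h_z(X)$ be an analytic family of regression functions, with $z\in\mathbb R^j$, whose $j$ partial derivatives at $z_0$ are linearly independent. Under $\mathcal N(0,\sigma^2)$ noise, every estimator has worst-case squared $L^2(\mu)$ error at least $(1-o(1))\sigma^2j/n$ on every neighborhood of $z_0$.*

*Proof.* Choose coordinates in which the derivatives $\phi_1,\dots,\phi_j$ are orthonormal, and put $\psi(z)=(\langle h_z,\phi_i\rangle)_{i\le j}$. By Bessel's inequality it suffices to bound the error in estimating $\psi$. The model is differentiable in quadratic mean, with Fisher information $\mathcal I=\sigma^{-2}I$, and $\dot\psi(z_0)=I$. The local asymptotic minimax theorem [vdV98, Theorem 8.11] bounds $n$ times the worst-case squared error from below by $\operatorname{tr}(\dot\psi\,\mathcal I^{-1}\dot\psi^\top)-o(1)=\sigma^2j-o(1)$. ∎

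### A.2 Proof of Proposition 3.1

We impose the following generic conditions on $\theta$; Step 4 adds finitely many more.

- All $Q,K,V,O$ have rank $s$, and the matrices $Q^\top RK$ of the $LH$ heads are distinct.
- The vectors $w$ of the $LM$ neurons are pairwise linearly independent, and every neuron has $v\ne0$ and $c\cdot a\ne0$.

Suppose that $f_{\theta'}=f_\theta$.

**Step 1: large inputs.** Take unit vectors $u_1,\dots,u_\ell$, write $u=u_\ell$, and let $x_i=u_i/\tau$ with $\tau\downarrow0$. Units have bounded outputs, so every sublayer reads $u_i+O(\tau)$. Therefore
$$f_\theta(X)=c\cdot u+\tau\,q(u)\cdot F_\theta(u_1,\dots,u_\ell)+O(\tau^2),\qquad q(u)=c-(c\cdot u)u,$$
where $F_\theta$ is the sum of the last-position outputs of all units. It follows that $c'=c$ and
$$q(u)\cdot F_\theta=q(u)\cdot F_{\theta'}.\tag{4}$$

A *frame* is an orthonormal triple $(u,e,e')$, and we put $\xi=e+ie'$. The line $u+z\xi$, $z\in\mathbb C$, lies in the complex sphere $\{y\cdot y=1\}$. An entire function that vanishes on the real sphere vanishes on the complex sphere. After clearing denominators, we may thus substitute such lines into (4).

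We use the following observation.

$(\ast)$ *If $\operatorname{rank}\Gamma<d$, and either $u^\top\Gamma\xi$ or $q(u)^\top\Gamma\xi$ vanishes on a set of frames of positive measure, then $\Gamma=0$.*

Indeed, it then vanishes on all frames by analyticity. So $\Gamma^\top u$, respectively $\Gamma^\top q(u)$, is always parallel to $u$. It is therefore zero for $u\notin\operatorname{row}\Gamma$, and for all $u$ by continuity. The vectors $q(u)$ span $\mathbb R^d$, because their span contains $c$ and every $(c\cdot u)u$.

**Step 2: heads.** For a head, write $A_j=Q^\top R^jK$ and $B=O^\top V$. Put $u_{\ell-j}=u+z_j\xi$ for $j=1,2$, and put $u$ at all other positions. The neurons contribute constants to (4). A head contributes a constant plus $\beta\,\psi_{\alpha,\lambda}$, where
$$\psi_{\alpha,\lambda}(z)=\frac{\alpha_1z_1e^{\lambda_1z_1}+\alpha_2z_2e^{\lambda_2z_2}}{1+\alpha_1e^{\lambda_1z_1}+\alpha_2e^{\lambda_2z_2}},\qquad\lambda_j=u^\top A_j\xi,\quad\beta=q(u)^\top B\xi,\quad\alpha_j>0 .$$

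We claim that if $\lambda_1\lambda_2\ne0$, then $\psi_{\alpha,\lambda}$ is not a linear combination of constants and functions $\psi_{\alpha',\lambda'}$ with $(\alpha',\lambda')\neq(\alpha,\lambda)$. Its denominator vanishes on the curve
$$z_1=\frac{\log(x/\alpha_1)+i\pi}{\lambda_1},\qquad z_2=\frac{\log((1-x)/\alpha_2)+i\pi}{\lambda_2},\qquad 0<x<1 .$$
Its numerator there is $-xz_1-(1-x)z_2$. This is not identically zero, since its derivative is unbounded as $x\to0$.

Another denominator restricts to $1+C_1x^{b_1}+C_2(1-x)^{b_2}$, where $b_j=\lambda_j'/\lambda_j$ and $C_j\ne0$. If this vanishes identically, then
$$C_1b_1x^{b_1-1}=C_2b_2(1-x)^{b_2-1}.$$
If one $b_j$ is zero then both are, and the denominator is the positive number $1+\alpha_1'+\alpha_2'$. Otherwise, logarithmic differentiation gives $b_1=b_2=1$. Then $C_j=-\alpha_j'/\alpha_j$ must equal $-1$, so $(\alpha',\lambda')=(\alpha,\lambda)$. Hence $\psi_{\alpha,\lambda}$ has a pole at a point where any finitely many of the others are holomorphic. This proves the claim.

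Since $2s<d$, observation $(\ast)$ shows that, for almost every frame, the heads of $\theta$ have $\lambda_1\lambda_2\beta\ne0$ and distinct values of $\lambda_1$. By the claim, each shares its $(\alpha,\lambda)$ with a head of $\theta'$. Both networks have $LH$ heads, so this matching is a bijection. The claim then shows that the coefficients $\beta$ match too.

One bijection occurs on a set of frames of positive measure. By $(\ast)$, its matched heads have equal $A_1$, $A_2$ and $B$. Uniqueness of rank factorizations gives
$$V'=GV,\quad O'=G^{-\top}O,\quad Q'=CQ,\quad RK'=C^{-\top}RK$$
for invertible $G$ and $C$. Equality of $A_2$ gives $C^\top RC^{-\top}=R$. So $C$ commutes with $R$ and $K'=C^{-\top}K$. Matched heads thus differ by a symmetry.

**Step 3: neurons.** Cancel the heads from (4), and substitute $u+z\xi$ for the last vector. A neuron contributes a polynomial in $z$ divided by $1+e^{-w\cdot u-\lambda z}$, where $\lambda=w\cdot\xi$. If this term has any poles, they are all but finitely many points of a two-sided arithmetic progression with step $2\pi i/\lambda$.

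For almost every frame, all neurons of $\theta$ have poles, and their progressions lie on pairwise nonparallel lines. Each such line must carry infinitely many poles of some neuron of $\theta'$. Counting again gives a bijection. The pole sets of matched neurons differ by finitely many points, so $\lambda'=\pm\lambda$. One bijection and one choice of signs occur with positive measure, which gives $w'=\pm w$.

Since $\varphi(-z)=\varphi(z)-z$, the sum over neurons of
$$\big(q(u)^\top\Gamma u\big)\,\varphi(w\cdot u),\qquad\Gamma=av^\top-a'v'^\top,$$
equals a polynomial on the sphere. The same pole argument shows that each $q(u)^\top\Gamma u$ vanishes. Homogenizing gives
$$(c^\top\Gamma x)\,\|x\|^2=(c\cdot x)(x^\top\Gamma x).$$
The irreducible polynomial $\|x\|^2$ must divide $x^\top\Gamma x$. As $\Gamma$ is singular, $x^\top\Gamma x\equiv0$. So $\Gamma$ is skew-symmetric and $c^\top\Gamma=0$. If $\Gamma\ne0$, it has rank two and $a\in\operatorname{col}\Gamma$, which contradicts $c\cdot a\ne0$. Hence $a'v'^\top=av^\top$.

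**Step 4: order and signs.** We now know that $\theta'\in\mathcal G_0\,\pi\theta$ for one of finitely many linear maps $\pi$. Each $\pi$ permutes all heads, permutes all neurons and negates some gate vectors. It remains to show that if $\pi\notin\mathcal G$, then $f_{\pi\theta}\ne f_\theta$ for generic $\theta$. By analyticity, one example for each $\pi$ suffices.

If $\pi$ negates a gate, set all other units to zero. The coefficients of $\tau$ in Step 1 then differ by $(q(u)\cdot a)(v\cdot u)(w\cdot u)$, which is generically nonzero.

Otherwise, consider the first sublayer that some unit leaves. That unit moves later, and a later unit of the same kind takes its place. So $\pi$ reverses the order of two units. Set all others to zero, and take $c=e_3$ and $X=(e_1,\dots,e_1)$. For two heads, choose $B=e_2e_1^\top$ and $B=e_3e_2^\top$. For two neurons, choose $(e_1,e_1,e_2)$ and $(e_2,e_2,e_3)$. The prediction is positive in this order and zero in the reverse order. ∎

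### A.3 Proof of Theorem 3.2

By Proposition 3.1 and Lemma A.3, the $P$ derivatives of $f_W$ along $\mathcal S$ are almost surely linearly independent at $\nu(W^*)$. When all adapters vanish, the minimizers of (1) are therefore the permutations of $\nu(W^*)$, and the Hessian at each is positive definite.

Let $(W,\Delta_1,\dots,\Delta_T)$ range over a neighborhood of $(W^*,0,\dots,0)$, without rank constraints. By compactness and the analytic implicit function theorem, the minimizers of (1) are the permutations of one analytic function $\omega(W,\Delta_1,\dots,\Delta_T)$. This function is symmetric in the adapters, and $\omega(W,\Delta,\dots,\Delta)=\nu(W+\Delta)$. These two facts determine its first derivatives. With $\bar\Delta=\frac1T\sum_{t=1}^T\Delta_t$, they give
$$\omega(W,\eta\Delta_1,\dots,\eta\Delta_T)=\nu(W+\eta\bar\Delta)+O(\eta^2).\tag{5}$$

**Part 1.** Restrict attention to one gate matrix, on which $\mathcal G_0$ acts trivially. Proposition 3.1 applies to $W^*+\eta\Delta_0^*$ for small $\eta$. By (5), an adapter that realizes the new task has, up to row order, the gate component
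$$(\Pi-I)W^*+\eta\,(\Pi\Delta_0^*-\bar\Delta^*)+O(\eta^2)$$
for some permutation matrix $\Pi$. Let $j$ be the rank of the first term, and choose bases in which that term is $\operatorname{diag}(I_j,0)$. The Schur complement of the leading block is $\eta Z+O(\eta^2)$, where $Z$ is the lower $(M-j)\times(d-j)$ block of $\Pi\Delta^*_0-\bar\Delta^*$.

Given $W^*$, the matrix $Z$ is a sum of $k(T+1)$ generic rank-one matrices. For small $\eta$, the total rank is thus at least $j+\min\{d-j,k(T+1)\}\ge r_T$. There are only finitely many $\Pi$.

**Part 2.** By (5), the map
$$(W,\Delta_0,\dots,\Delta_T)\mapsto\Big(\omega,\ \frac{\nu(W+\eta\Delta_0)-\omega}{\eta}\Big),\qquad\omega=\omega(W,\eta\Delta_1,\dots,\eta\Delta_T),$$
extends analytically to $\eta=0$. Its value there is $(\nu(W),\ \mathrm d\nu_W[\Delta_0-\bar\Delta])$.

Now restrict the adapters to $\mathcal A_k^\circ$. The tangent space at a rank-$k$ matrix $U\tilde U^\top$ consists of all matrices $UY+Y'\tilde U^\top$. Summing $T+1$ such spaces shows that the map to $\Delta_0-\bar\Delta$ generically has derivative of rank $p(r_T)$. The map $\mathrm d\nu_W$ is onto and has a kernel of dimension $\gamma$. So the displayed map has rank at least $P+P_T$ at $\eta=0$.

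By semicontinuity, for small $\eta$ the map $(\omega,\nu(\theta_0))$ has rank at least $P+P_T$ near the scaled instance. Fix the inputs, and apply Lemma A.2 with $a=(\omega,\text{the }n\text{ labels})$ and $b=\nu(\theta_0)$. A successful rule gives $b$, up to finitely many permutations, as a Borel function of $a$. This happens only on a null set.

**Part 3.** The map $\omega$ is a submersion. By the rank bound, its level set through the scaled instance contains a $P_T$-dimensional submanifold on which $\nu(\theta_0)$ is an immersion. On this submanifold $\hat W_{\rm SR}$ is constant. For small $\eta$, the $P_T$ derivatives of $f_0$ along it are linearly independent, since $\nu(\theta_0)$ is close to $\nu(W^*)$. Apply Lemma A.4. ∎

### A.4 Proofs of Theorems 3.3 and 3.5 and Proposition 3.4

The main step shows that a symmetry cannot hide inside the adapters. Note that $d\ge3s>6k$.

**Lemma A.5** (alignment). *Almost surely, the following holds for all $t\ne t'$, all $\theta\in\mathcal G\theta_t$ and all $\theta'\in\mathcal G\theta_{t'}$. There is exactly one $g\in\mathcal G$ with $\theta'-g\theta\in\mathcal A_{2k}$. It can be computed from $(\theta,\theta')$ in $L\cdot\operatorname{poly}(d,M)$ operations.*

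*Proof.* If $\theta=g_1\theta_t$ and $\theta'=g_2\theta_{t'}$, then $g=g_2g_1^{-1}$ works. Now let $g$ be any solution. We determine it from $(\theta,\theta')$, one layer at a time.

Let $Z$ and $Z'$ denote corresponding matrices of $\theta$ and $\theta'$. Write the corresponding matrix of $\theta_{t'}-\theta_t$ as $U\tilde U^\top$, where $U$ and $\tilde U$ have $2k$ generic columns.

*Order of the heads.* Take the value matrices, with row blocks $Z_h$ and $Z'_h$. If $g$ moves head $h$ to position $h'$, then $Z'_{h'}-GZ_h$ has rank at most $2k<s$ for some invertible $G$. A left null vector of this difference gives a nonzero vector in $\operatorname{row}Z'_{h'}\cap\operatorname{row}Z_h$. Blocks that come from different heads of $W^*$ almost surely have row spaces meeting only in $0$, since $2s\le d$. So this intersection test determines $h'$.

*Order of the neurons.* Take the gate matrices, on which $g$ acts by a permutation $\Pi$. Put $E=Z'-\Pi Z$ and $F=(Z'+\Pi Z)/2$. Then
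$$S:=Z'^\top Z'-Z^\top Z=E^\top F+F^\top E .$$
The matrix $S$ does not depend on $g_1$, $g_2$ or $\Pi$.

First evaluate $S$ with all three equal to the identity. Then $E=U\tilde U^\top$, and $F$ has a density given the adapters. Almost surely $e_i-e_j\notin\operatorname{col}U$ for all $i\ne j$, and hence
$$\big[\,\tilde U,\ F^\top U,\ F^\top(e_i-e_j)\,\big]\quad\text{has rank }4k+1 .$$
It follows that $S$ has rank $4k$ and $\operatorname{col}S=\operatorname{col}[\tilde U,F^\top U]$. It also follows that the rows of $F$ have distinct restrictions to $\ker S$. The same holds for the rows of $Z$, since $Z=F$ on $\ker S$. These conclusions about $S$ and $Z$ are unaffected by reordering rows.

Return to a general solution $\Pi$. We have $\operatorname{col}S\subseteq\operatorname{row}E+F^\top\operatorname{col}E$, and the right side has dimension at most $4k$. So equality holds, and $E$ vanishes on $\ker S$. Thus $Z'=\Pi Z$ on $\ker S$, which determines $\Pi$.

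*Changes of basis.* Apply the permutations just found. What remains of $g$ is determined by its block-diagonal action $\operatorname{diag}(G_h)$ on the query, value and up matrices. The blocks have size $s$, $s$ and $1$, respectively.

Fix a block $h$. Choose disjoint sets of blocks $I,J$ that avoid $h$, consisting of one head each or of $2k$ neurons each. The rows of $Z$ in $I$, $J$ and $h$ number at most $d$ and are almost surely independent. Let $[Y_I,Y_J,Y_h]$ be the pseudoinverse of the matrix they form. Take the rows $I,h$ of $Z'-\operatorname{diag}(G_h)Z$ and multiply by $[Y_J,Y_h]$. This gives
$$\begin{bmatrix}Z_I'Y_J&Z_I'Y_h\\ Z_h'Y_J&Z_h'Y_h-G_h\end{bmatrix},$$
which has rank at most $2k$. Up to invertible factors and relabeling, its upper left block is $U_I\tilde U^\top Y_J$, with $Y_J$ computed from $\theta_t$. Since $(\theta_t,U,\tilde U)$ has a density, this block almost surely has rank $2k$. The Schur complement must then vanish, so
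$$G_h=Z_h'Y_h-Z_h'Y_J\,(Z_I'Y_J)^+Z_I'Y_h .$$

This determines $g$. Every step uses only rank computations, linear systems and comparisons. ∎

**Lemma A.6.** *Let $Z_t=A+E_t$ for $t=1,2,3$, where the $E_t$ have rank $k$, independent column spaces and independent row spaces. If $\operatorname{rank}(Z_t-A')\le k$ for all $t$, then $A'=A$. Moreover, $A$ can be computed from the $Z_t$ in polynomially many operations.*

*Proof.* Let $\mathcal U_t=\operatorname{col}E_t$ and $E_t'=Z_t-A'$. For $t\ne t'$, the matrix $Z_t-Z_{t'}$ has rank $2k$ and column space $\mathcal U_t\oplus\mathcal U_{t'}$. It equals $E_t'-E_{t'}'$, so a dimension count gives $\operatorname{col}E_t'+\operatorname{col}E_{t'}'=\mathcal U_t\oplus\mathcal U_{t'}$. Hence
$$\operatorname{col}E_1'\subseteq(\mathcal U_1\oplus\mathcal U_2)\cap(\mathcal U_1\oplus\mathcal U_3)=\mathcal U_1,$$
and likewise $\operatorname{col}E_2'\subseteq\mathcal U_2$. The columns of $A'-A=E_1-E_1'=E_2-E_2'$ then lie in $\mathcal U_1\cap\mathcal U_2=\{0\}$.

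The same intersections compute $\mathcal U_1$ and $\mathcal U_2$. Projecting $Z_1-Z_2$ onto $\mathcal U_1$ along $\mathcal U_2$ gives $E_1$, and so $A$. ∎

*Proof of Theorem 3.3.* The listed points have zero loss. Conversely, zero loss and Proposition 3.1 give $\hat W+\hat\Delta_t=g_t\theta_t$ for some $g_t\in\mathcal G$. Then $\theta_1-g_1^{-1}g_t\theta_t\in\mathcal A_{2k}$, so Lemma A.5 gives $g_t=g_1=:g$ for all $t$. Lemma A.6, applied to each matrix, gives $g^{-1}\hat W=W^*$. The readouts agree because neither adapters nor symmetries change $c$. It follows that $\hat\Delta_t=g\Delta_t^*$, and the adapter $g\Delta_0^*$ realizes the new task. ∎

*Proof of Theorem 3.5.* By Proposition 3.1, $\theta_t'=g_t\theta_t$. Use Lemma A.5 to align $\theta_2'$ and $\theta_3'$ with $\theta_1'$. This produces $g_1\theta_t$ for $t=1,2,3$. Lemma A.6 then returns $g_1W^*$. ∎

*Proof of Proposition 3.4.* If $\hat W+\hat\Delta_1=g\theta_1$, then $g\theta_0-\hat W=\hat\Delta_1+g(\Delta_0^*-\Delta_1^*)\in\mathcal A_{3k}$.

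The base $W^*+\Delta_1^*+\Delta_2^*$ has zero loss with the adapters $-\Delta_2^*$ and $-\Delta_1^*$. Adapting it to the new task requires the gate component $\Pi(W^*+\Delta_0^*)-W^*-\Delta_1^*-\Delta_2^*$ for some permutation $\Pi$. For $W^*=0$ and generic adapters, this matrix has rank $3k$. So one of its minors of order $3k$ is a nonzero polynomial, and its rank is almost surely at least $3k$. ∎

Theorem 3.3 and Lemma A.3 also give the following.

**Corollary A.7.** *For $T\ge3$, the map $(W,\Delta_1,\dots,\Delta_T)\mapsto(f_{W+\Delta_t})_{t\le T}$ on $\mathcal S\times(\mathcal A_k^\circ)^T$ has injective derivative almost everywhere. In particular, the $p$ adapter derivatives of each task are almost surely linearly independent.*

### A.5 Proof of Theorem 3.6

We begin with two counting facts.

First, $3p\le P$. Indeed, $p(\cdot)$ is increasing on $[0,d]$, and $k\le d/6$, $s\le d/3$ and $M\ge d\ge12$. Hence
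$$3p/L\le\tfrac{59}{12}d^2+\tfrac32Md\le\tfrac{11}3d^2+3Md-d-M\le P/L .$$

Second, *every* $W\in\mathbb R^D$ has a $\mathcal G_0$-translate in a fixed finite union $\bar{\mathcal S}$ of affine spaces of dimension at most $P$. To see this, put each $V$ in reduced row echelon form. If its rank is $j$, this leaves at most $j(d-j)\le sd-s^2$ free entries. Regard each pair of rows of $Q$ as one complex row. Then scale each nonzero such row, and each nonzero $v$, so that its first nonzero entry is $1$.

Applying Lemma A.1 on $\bar{\mathcal S}$ shows that $P+1$ examples almost surely determine a single task, as stated after Theorem 3.2.

**Part 1.** Fix an instance for which Proposition 3.1 holds at every $\theta_t$ and Theorem 3.3 holds for every set of at least three tasks. The empirical minimum is zero. For a minimizer $(\hat W,\hat\Delta_1,\dots,\hat\Delta_T)$, let $\mathcal E$ be the set of tasks on which $f_{\hat W+\hat\Delta_t}\equiv f_t$. We show that almost surely no minimizer has $|\mathcal E|\le2$.

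*Case $\mathcal E=\emptyset$.* Apply one symmetry to the whole minimizer so that $\hat W\in\bar{\mathcal S}$. The parameters now range over a set of dimension at most $P+Tp<Tm$. Every residual $f_{\hat W+\hat\Delta_t}-f_t$ is a nonzero function that vanishes at its $m$ inputs. Lemma A.1 excludes this.

*Case $|\mathcal E|\in\{1,2\}$.* Pick $t\in\mathcal E$. By Proposition 3.1, after one symmetry we have $\hat W=\theta_t-\hat\Delta_t$. Let $T'=T-|\mathcal E|\ge T/3$. The residuals of the tasks outside $\mathcal E$ depend on at most $p+T'p$ parameters and vanish at $T'm$ inputs in total. Since
$$T'(m-p)\ge T(m-p)/3>P/3\ge p,$$
Lemma A.1 excludes this too, for each of the finitely many sets $\mathcal E$.

So $|\mathcal E|\ge3$, and Theorem 3.3 gives $\hat W\in\mathcal GW^*$. The functions reachable from $\hat W$ by rank-$k$ adapters are then exactly $\{f_{W^*+\Delta}:\Delta\in\mathcal A_k\}$. This family does not depend on the minimizer. By Lemma A.1, almost surely any member that agrees with $f_t$ at its more than $p$ inputs equals $f_t$. Since $m>p$, every empirical minimizer has zero population loss. The converse is clear. The same argument applies to the new task when $n>p$.

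**Part 2.** On the manifold of instances, let $a$ be the vector of $Tm$ retraining labels and let $b=\nu(W^*)$. Evaluating $p$ linearly independent analytic functions at $m$ generic points gives a matrix of rank $\min\{m,p\}$. By Corollary A.7, for almost all inputs, the derivative of $a$ in the adapters has rank $T\min\{m,p\}$ almost everywhere.

The map $b$ ignores the adapters and has rank $P$. So $(a,b)$ has rank at least $P+T\min\{m,p\}>Tm$. By Lemma A.2, applied once for each permutation, the output of any retraining rule almost surely lies outside $\mathcal GW^*$.

It remains to show that such an output is not adaptable. For given $\hat W$ and $W^*$, let $\mathcal B$ be the set of $\Delta\in\mathcal A_k^\circ$ for which $f_{W^*+\Delta}$ is reachable from $\hat W$ at rank $k$. This set is $\sigma$-compact, hence measurable. By Theorem 3.3 and Fubini's theorem, for almost every $W^*$ and every $\hat W\notin\mathcal GW^*$, the set $\mathcal B^3$ is null. So $\mathcal B$ is null. The output does not depend on $\Delta_0^*$, which has a conditional density. Hence $\Delta_0^*\notin\mathcal B$ almost surely.

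**Part 3.** Take $a=(W^*,\text{the }n\text{ labels})$ and $b=\nu(\theta_0)$. Since $f_0=f_b$, Corollary A.7 shows that $b$ has rank $p$ as a function of $\Delta_0^*$. So $(a,b)$ has rank at least $D+p>D+n$. Apply Proposition 3.1 and Lemma A.2. ∎

### A.6 Proofs of Theorem 3.7 and Proposition 3.8

We work with the normalized instance. Permutations preserve the bounded domains, so we may relabel the units of any solution.

The equality $f_{W^*+\Delta}=f_0$ with $\Delta\in\mathcal A_k$ forces $\Delta=\Delta_0^*$. Indeed, it gives $W^*+\Delta=g\theta_0$. Then $\theta_1-g\theta_0\in\mathcal A_{2k}$, and $g$ is the identity by Lemma A.5.

*Proof of Theorem 3.7, Part 1.* Let $\Phi$ send $x=(W,\Delta_1,\dots,\Delta_T)$ to its $Tm$ noiseless labels, and let $x^*$ be the true point. By Theorem 3.6, almost surely $\Phi(x)=\Phi(x^*)$ only at the permutations of $x^*$. By Fubini's theorem and Lemma A.3, $\Phi$ is almost surely an immersion there. Compactness then gives
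$$\min_\pi\|\pi x-x^*\|\le C_1\|\Phi(x)-\Phi(x^*)\|$$
on the bounded domain. A least-squares solution satisfies $\|\Phi(\hat x)-\Phi(x^*)\|\le2\|e\|$. After relabeling, $\|\hat W-W^*\|\le2C_1\|e\|$.

Let $\Phi_0(W,\Delta)$ be the vector of predictions on the new inputs. It is Lipschitz on the bounded domain. Comparing the minimizer $\hat\Delta_0$ of (3) with $\Delta_0^*$ gives
$$\|\Phi_0(W^*,\hat\Delta_0)-\Phi_0(W^*,\Delta_0^*)\|=O(\|e\|).$$
As $n>p$, the map $\Phi_0(W^*,\cdot)$ is an immersion at $\Delta_0^*$ and takes that value nowhere else. The same compactness argument gives $\|\hat\Delta_0-\Delta_0^*\|=O(\|e\|)$. Finally, $W\mapsto f_W\in L^2(\mu)$ is Lipschitz on bounded sets.

*Part 2.* The averaged empirical losses converge uniformly on the compact domains. Their limits have unique minimizers up to permutation. So both stages are consistent after relabeling, and with probability tending to one their solutions satisfy the normal equations.

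By Corollary A.7, the Gram matrix $\mathcal J$ of the derivatives of $(f_1,\dots,f_T)$ is invertible. Taylor expansion of the normal equations and the central limit theorem give $\sqrt m(\hat x-x^*)\to\mathcal N(0,\sigma^2\mathcal J^{-1})$ in local coordinates. The Schur complement of the adapter blocks in $\mathcal J$ is $\sum_{t=1}^T\mathcal I_t$. So this matrix is invertible, and $\sqrt m(\hat W-W^*)\to\sigma z$ in distribution.

Choose coordinates $\delta$ centered at $\Delta_0^*$ in which the adapter derivatives $\phi_1,\dots,\phi_p$ are orthonormal. Let $b_i=\frac1n\sum_{j}\zeta_j\phi_i(X_j)$, where the sum is over the new examples. Since $\hat W-W^*=O_{\mathbb P}(n^{-1/2})$, the normal equations of (3) give
$$\hat\delta_i=\sigma b_i-\langle\phi_i,J_0(\hat W-W^*)\rangle+o_{\mathbb P}(n^{-1/2}).$$
Consequently,
$$\hat f-f_0=\sigma\sum_{i=1}^pb_i\phi_i+(I-\mathcal P_0)J_0(\hat W-W^*)+o_{\mathbb P}(n^{-1/2}).$$
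The two main terms are orthogonal and come from independent samples. Since $\sqrt n\,b\to\mathcal N(0,I_p)$, the result follows. ∎

*Proof of Proposition 3.8.* In the spirit of [KW56], we estimate the law of the adapters along with the base. For a base $W$ and an adapter law $\Lambda$ on the bounded domains, let $\mathbb Q_{W,\Lambda}$ be the law of one task's $m$ labeled examples. The pairs $(W,\Lambda)$ form a compact set when laws carry the weak topology, and $\mathbb Q_{W,\Lambda}$ depends continuously on them. Choose a pair that minimizes the Prokhorov distance to the empirical law of the $T$ tasks.

The empirical law converges almost surely to the true law. So every limit point $(W',\Lambda')$ of the estimates generates the true law. The Gaussian characteristic function has no zeros, so the noiseless laws agree as well. Hence the noiseless examples of a true task can almost surely be interpolated from $W'$ at rank $k$.

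Now apply Theorem 3.6 to $P+1$ independent noiseless tasks, for which $(P+1)(m-p)>P$. For almost every $W^*$, it gives $W'\in\mathcal GW^*$. Both points lie in $\mathcal S$, so they differ by a permutation. ∎
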